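\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Prob}{\mathbb{P}}

\title{\LARGE A Short Convergence Proof for Decentralized Inertial Best-Response under Belief Retention and Fair Tie-Breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents linked by a random network play a finite game repeatedly, and in each round either keep their action or best-respond to local estimates of the others. A theorem of Ayd{\i}n and Eksin states that, in weakly acyclic games whose pure Nash equilibria are strict, play converges almost surely to such an equilibrium if repeated actions are learned with probability bounded away from zero. We show by example that the statement is false as printed. We then prove it under explicit forms of two premises that the original argument uses tacitly: an accurate estimate of long-static play is retained, and tie-breaking excludes no best response. Neither can be dropped. The proof applies a maximum principle to the worst-case probability of non-convergence. It examines a single best-response step and ends with one inequality. It needs no estimate along a path to equilibrium, no repeated trials, and no theorem on Markov chains or martingales.
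\end{abstract}

\section{Introduction}

Robots that divide up targets, or devices that share a power grid, must each choose an action whose value depends on what the others choose. When messages can be lost, an agent has only estimates of these choices, and the estimates may be stale. Inertial best-response is a natural rule in this setting. At random, an agent either repeats its last action or optimizes against its current estimates.

Ayd{\i}n and Eksin \cite{AE} study this rule without fixing the communication protocol. Their main theorem \cite[Theorem 1]{AE} asserts almost sure convergence to a pure Nash equilibrium (NE) in every weakly acyclic game whose pure NE are strict. Its one requirement on the protocol, \emph{prediction under static actions}, is that an action repeated long enough is learned with probability bounded away from zero.

That statement needs a correction before it can be proved. The proof of \cite[Lemma 2]{AE} presumes that accurate estimates stay accurate. The proof of \cite[Lemma 3]{AE} presumes that an agent with several best responses can take the one that leads to equilibrium. We state these premises as Condition~\ref{c:retain} and Assumption~\ref{a:ties}, and show that the theorem fails if either is omitted (Section~\ref{s:examples}). The first is automatic for the belief updates designed in \cite{AE}, at every positive tolerance (Section~\ref{s:protocols}). The second is automatic when best responses to pure profiles are unique.

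With these two premises we give a short, self-contained proof of the full conclusion (Theorem~\ref{t:main}). We assign to each action profile the worst probability of non-convergence over all histories that end there, and consider the profiles where this number is largest. Either one of them is a NE, where play can be trapped, or a single best response leads out of them. In both cases the maximum would be strictly smaller than itself unless it is zero.

\subsection{Related Literature}

Weak acyclicity goes back to Young \cite{Y93}; see \cite{M26} for a recent account. Convergence of inertial learning rules is proved in \cite{Y04,MAS}, and over networks in \cite{SEKR}, the closest predecessor of \cite{AE}. The proofs known to us have three stages. First, inertia freezes play until beliefs are accurate, so that one agent can make a correct move or an equilibrium can become permanent. Second, such moves are chained along a path to equilibrium, with uniform bounds on the length and the probability of the chain. Third, the attempt is repeated indefinitely, or a theorem on absorption is invoked. The last two stages appear even in the short recent proof of \cite[Theorem 11]{YHAPY}, which treats a Markov chain on profiles and involves no beliefs.

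We take the first stage from these works and dispense with the other two. The idea that replaces them is also classical: it is the proof of the maximum principle for harmonic functions on a finite graph \cite{DS}. Since our action sequence need not be Markov, we apply it to a supremum over histories. Worst-case probabilities play a similar role in the analysis of probabilistic programs by Hart, Sharir and Pnueli \cite{HSP,HS}. What we contribute is the use of these ideas for inertial best-response, together with the corrected statement.

\section{Inertial Best-Response in Random Networks}

\subsection{Notation and Game}

A game $\Gamma$ has $N\ge2$ agents, a common action set $\A=\{\e_1,\dots,\e_K\}$ of coordinate vectors in $\mathbb{R}^K$, and utilities $u_i:\A^N\to\mathbb{R}$. We write $\Delta(\A)$ for the distributions on $\A$ and $\|\cdot\|$ for the Euclidean norm. Utilities extend multilinearly to distributions. The best responses of agent $i$ to distributions $\sigma_{-i}=(\sigma_j)_{j\ne i}$ form the nonempty set
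\[
B_i(\sigma_{-i})=\operatorname*{argmax}_{b_i\in\A}u_i(b_i,\sigma_{-i}).
\]

\subsection{Decentralized Fictitious Play}

In round $t=1,2,\dots$ the agents play a profile $a(t)$ and then communicate over a random network. A \emph{history at time $t$} lists the random outcomes of rounds $1,\dots,t$, such as actions and link failures. As in \cite{AE}, the initial data are given and there are finitely many histories at each time. We consider only histories of positive probability, and say that a history at time $t$ \emph{ends at} $a(t)$.

After round $t$, agent $i$ holds an estimate $f^i_j(t)\in\Delta(\A)$ of each agent $j\ne i$. This may be any function of the history, so all exchange and update protocols are allowed. Given the history, the agents act independently according to
\begin{equation}\label{e:rule}
a_i(t+1)\ 
\begin{cases}
=a_i(t) & \text{with probability } \epsilon,\\
\in B_i(f^i_{-i}(t)) & \text{with probability } 1-\epsilon,
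\end{cases}
\end{equation}
where $\epsilon\in(0,1)$. We say that the agent is \emph{inert} in the first case and \emph{responds} in the second. This is the generic decentralized fictitious play (DFP) of \cite{AE}.

Fix a tolerance $\xi\ge0$ and an integer $T\ge1$. The estimate $f^i_j$ is \emph{accurate at time $t$} if $\|f^i_j(t)-a_j(t)\|\le\xi$. Static play is the event
\[
S(t,s)=\{a(t)=a(t+1)=\dots=a(s)\}.
\]

\begin{condition}[Prediction under static actions]\label{c:predict}
There is $\hat\epsilon>0$ such that, for all $i\ne j$, all $t$, and every history $h$ at time $t$,
\[
\Prob\big(f^i_j \text{ is accurate at } t+T \mid h,\,S(t,t+T)\big)\ge\hat\epsilon .
\]
\end{condition}

This is \cite[Condition 1]{AE} with the conditioning written out. We require it only when all agents repeat their actions throughout the window, which is the case in which \cite{AE} applies it. In \cite{AE} the constants are quantified before $\xi>0$. Read literally, this gives the condition with $\xi=0$, by letting $\xi\downarrow0$. One may also let the constants depend on $\xi$. We cover both readings, since a single small $\xi\ge0$ will suffice.

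\begin{condition}[Retention under static actions]\label{c:retain}
On the event $S(t,s)$ with $s>t+T$, every estimate that is accurate at time $s-1$ is accurate at time $s$.
\end{condition}

\section{Convergence in Weakly Acyclic Games}

A profile $a\in\A^N$ is a \emph{pure NE} if $a_i\in B_i(a_{-i})$ for every $i$. A \emph{best-response step} leads from $a$ to $(b_i,a_{-i})$, for some agent $i$ and some $b_i\in B_i(a_{-i})$.

\begin{definition}[Weak acyclicity]\label{d:wa}
The game $\Gamma$ is weakly acyclic if every profile can be joined to a pure NE by finitely many best-response steps.
\end{definition}

The first assumption below is \cite[Assumption 1]{AE}. The second concerns ties in \eqref{e:rule}, which \cite{AE} leaves unspecified.

\begin{assumption}[Strict equilibria]\label{a:strict}
If $a$ is a pure NE, then $B_i(a_{-i})=\{a_i\}$ for every $i$.
\end{assumption}

\begin{assumption}[Fair tie-breaking]\label{a:ties}
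There is $\gamma\in(0,1]$ such that, after any history at time $t$ with all estimates accurate, a responding agent $i$ takes each action in $B_i(a_{-i}(t))$ with probability at least $\gamma$.
\end{assumption}

If $\xi=0$ and ties are broken uniformly at random, Assumption~\ref{a:ties} holds in every game with $\gamma=1/K$. If best responses to pure profiles are unique, it holds with $\gamma=1$ for all small $\xi$, by Lemma~\ref{l:cont} below.

\subsection{Convergence by a Maximum Principle}

We need two short facts. Accurate estimates produce true best responses (Lemma~\ref{l:cont}), and all estimates can become accurate together (Lemma~\ref{l:joint}).

\begin{lemma}\label{l:cont}
There is $\xi_0>0$, depending only on $\Gamma$, such that if $\xi\le\xi_0$ and all estimates are accurate at time $t$, then $B_i(f^i_{-i}(t))\subseteq B_i(a_{-i}(t))$ for every $i$.
\end{lemma}

\begin{proof}
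There are finitely many strict inequalities $u_i(b_i,a_{-i})<u_i(c_i,a_{-i})$ between pure profiles. By continuity, they all persist when each $a_j$, $j\ne i$, is moved by at most some $\xi_0>0$. Thus a suboptimal action stays suboptimal.
\end{proof}

Put $L=N(N-1)T$. Let $E(t)$ be the event that $S(t,t+L)$ occurs and all estimates are accurate at time $t+L$.

\begin{lemma}\label{l:joint}
Under Conditions~\ref{c:predict} and~\ref{c:retain}, there is $\delta>0$ such that $\Prob(E(t)\mid h)\ge\delta$ for all $t$ and every history $h$ at time $t$.
\end{lemma}

\begin{proof}
Give each of the $N(N-1)$ estimates, in turn, a window of $T$ rounds. Whatever precedes a window, with probability at least $\epsilon^{NT}\hat\epsilon$ the profile does not change during it and its estimate is accurate at its end. If this happens in every window, Condition~\ref{c:retain} keeps each estimate accurate until time $t+L$. Take $\delta=(\epsilon^{NT}\hat\epsilon)^{N(N-1)}$.
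\end{proof}

\begin{theorem}\label{t:main}
Let $\Gamma$ be weakly acyclic. Suppose that Assumptions~\ref{a:strict} and~\ref{a:ties} and Conditions~\ref{c:predict} and~\ref{c:retain} hold for some $\xi\in[0,\xi_0]$ and $T\ge1$. Then, almost surely, the DFP sequence $a(t)$ is eventually constant and equal to a pure NE.
\end{theorem}

\begin{proof}
Let $F$ be the event that the conclusion fails. For each profile $a$ define
\[
q(a)=\sup\{\Prob(F\mid h): h \text{ ends at } a\},
\]
where $h$ ranges over histories at all times and $\sup\emptyset=0$. Let $q^*=\max_a q(a)$ and $M=\{a:q(a)=q^*\}$. Since $\Prob(F)\le q^*$, it suffices to rule out $q^*>0$.

Suppose $q^*>0$. As there are finitely many profiles, we can fix $r\in[0,q^*)$ with $q\le r$ outside $M$. Call a history $h'$ \emph{good} if $\Prob(F\mid h')\le r$. We claim that for some $a\in M$, every history $h$ that ends at $a$, say at time $t$, extends to a good history at time $t+L+1$ with conditional probability at least
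\[
\theta=\delta\,\epsilon^{N-1}(1-\epsilon)\gamma>0 .
\]

\emph{Case 1: $M$ contains a pure NE $a$.} On $E(t)$, Lemma~\ref{l:cont} and Assumption~\ref{a:strict} make every agent, inert or not, repeat its action in round $t+L+1$. Condition~\ref{c:retain} then keeps all estimates accurate, and by induction $a$ is played forever. Every extension in $E(t)$ is therefore good, and Lemma~\ref{l:joint} gives the claim.

\emph{Case 2: $M$ contains no pure NE.} By weak acyclicity, some best-response step leads from a profile $a\in M$ to a profile $(b_i,a_{-i})\notin M$. After $E(t)$, with probability at least $\epsilon^{N-1}(1-\epsilon)\gamma$, agent $i$ responds with $b_i$ while the others are inert. The resulting history ends outside $M$, so it is good. Lemma~\ref{l:joint} again gives the claim.

Every extension $h'$ of $h$ satisfies $\Prob(F\mid h')\le q^*$. Averaging over the extensions yields $\Prob(F\mid h)\le\theta r+(1-\theta)q^*$. Taking the supremum over all $h$ that end at $a$, we obtain
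\[
q^*=q(a)\le\theta r+(1-\theta)q^*<q^*,
\]
a contradiction.
\end{proof}

The argument uses only elementary conditional probability. Weak acyclicity enters once, to supply one step out of $M$, and the length of a path to equilibrium plays no role. Like \cite[Theorem 1]{AE}, the result states no rate of convergence.

\begin{remark}
Conditions~\ref{c:predict} and~\ref{c:retain} serve only to show that $E(t)$ has conditional probability bounded away from zero, and that a pure NE is never left after $E(t)$. The proofs of \cite[Lemmas 2 and 3]{AE} rest on these same two properties. The proof above applies unchanged to any protocol that has them, even one that violates Condition~\ref{c:retain}.
\end{remark}

\begin{remark}\label{r:ties}
Assumption~\ref{a:ties} can be omitted if Definition~\ref{d:wa} still holds whenever the steps are restricted to one arbitrarily selected element of each set $B_i(a_{-i})$. This is so in potential games, where any best response of an agent who is not already optimizing raises the potential. To adapt Case 2, select $b_i\in B_i(a_{-i})$ with $(b_i,a_{-i})\in M$ whenever there is one. Some selected step still leaves $M$, and at that step \emph{every} best response of the moving agent leaves $M$. By Lemma~\ref{l:cont}, the claim then holds with $\gamma=1$ under any tie-breaking rule.
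\end{remark}

\section{Belief Update Protocols with Retention}\label{s:protocols}

The voluntary and limited communication protocols of \cite[Section IV]{AE} are built on the empirical frequencies
\begin{equation}\label{e:freq}
f_j(t)=(1-\rho)f_j(t-1)+\rho\,a_j(t),
\end{equation}
where $\rho\in(0,1)$ and $f_j(0)\in\Delta(\A)$. Let $\upsilon_j(t)$ be the largest entry of $f_j(t)$ and $\kappa_j(t)$ its index. All these protocols update estimates in the following way. If no message from $j$ reaches $i$ in round $t$, then $f^i_j(t)=f^i_j(t-1)$. Otherwise $f^i_j(t)$ is a distribution with weight at least $\upsilon_j(t)$ on $\kappa_j(t)$, for instance $f_j(t)$ itself.

\begin{proposition}\label{p:protocol}
Let $\xi>0$ and $2(1-\rho)^T<\min\{\xi,1\}$. Every protocol of the above form satisfies Condition~\ref{c:retain}, whatever rule decides when to transmit. It also satisfies Condition~\ref{c:predict} if there is $\nu>0$ such that, for all $i\ne j$ and given any history at time $t$ and $S(t,t+T)$, a message from $j$ reaches $i$ in round $t+T$ with probability at least $\nu$.
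\end{proposition}

The proof is in the Appendix. Retention thus imposes nothing new on these protocols. Which communication thresholds ensure Condition~\ref{c:predict} is a separate question, the subject of \cite[Theorem 2]{AE}, which we neither use nor reprove.

\section{Counterexamples}\label{s:examples}

We show that neither Condition~\ref{c:retain} nor Assumption~\ref{a:ties} can be deleted from Theorem~\ref{t:main}. In particular, \cite[Theorem 1]{AE} is false as printed. In both examples $N=2$ and the agents transmit in every round. Each message arrives with probability $1/2$, independently of all other messages and inertia draws.

\subsection{Failure without Retention}

Let $K=2$, and let both agents earn $1$ if their actions differ and $0$ otherwise. The game is weakly acyclic and best responses to pure profiles are unique, so Assumptions~\ref{a:strict} and~\ref{a:ties} hold. Each agent sends its current action. The receiver sets $f^i_j(t)=a_j(t)$ if the message arrives, and $f^i_j(t)=\e_1$ if it does not.

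Given the earlier history and the current actions, both estimates are exact with probability at least $1/4$. Hence Condition~\ref{c:predict} holds with $\hat\epsilon=1/4$ for all $\xi\ge0$ and $T\ge1$. It would equally hold if we conditioned on repetition by agent $j$ alone.

Consider the event that both messages are lost in round $t$ and both agents respond in round $t+1$. These events are independent over $t$ and have probability $(1-\epsilon)^2/4$, so almost surely infinitely many occur. Each gives $a(t+1)=(\e_2,\e_2)$, which is not a NE. Play therefore converges to a pure NE with probability zero.

\subsection{Failure without Fair Tie-Breaking}

Let $K=3$, with the following payoffs to the row and column agents:
\[
\begin{array}{c|ccc}
 & \e_1 & \e_2 & \e_3\\ \hline
\e_1 & (1,0) & (0,1) & (0,-1)\\
\e_2 & (0,1) & (1,0) & (0,-1)\\
\e_3 & (1,0) & (-1,0) & (1,1)
\end{array}
\]
Write $kl$ for the profile $(\e_k,\e_l)$. The only pure NE is $33$, and it is strict. The game is weakly acyclic, because
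\[
11\to12\to22\to21\to31\to33
\]
consists of best-response steps, and $13$, $23$ and $32$ lead to $33$ in one step. Against an estimate $(p,1-p,0)$, the three actions of the row agent earn $p$, $1-p$ and $2p-1$. Those of the column agent earn $1-p$, $p$ and $-1$. So $\e_3$ is a best response only for the row agent at $p=1$, where it ties with $\e_1$.

Start at $11$ with both estimates equal to $(\frac12,\frac12,0)$. Let the agents send their actions and keep the last one received as their estimate. Conditions~\ref{c:predict} and~\ref{c:retain} then hold for all $\xi\ge0$ and $T\ge1$. If ties go to the lowest index, induction shows that $\e_3$ is never played, so the NE is never reached.

With fading memory, no rule for breaking ties in \eqref{e:rule} helps. Let the agents instead send the frequencies \eqref{e:freq}, started at $(\frac12,\frac12,0)$. By Proposition~\ref{p:protocol}, both conditions hold for every $\xi>0$ and large $T$. Until $\e_3$ is played, every estimate has the form $(p,1-p,0)$ with $p<1$, so $\e_3$ is never a best response to it. Again the NE is never reached.

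\section{Conclusion}

Prediction under static actions does not by itself make decentralized inertial best-response converge. Together with retention and fair tie-breaking, it gives almost sure convergence in every weakly acyclic game whose pure NE are strict. The proof needs only one averaging inequality, applied at a profile where the worst-case probability of failure is largest.

\appendix[Proof of Proposition~\ref{p:protocol}]

Suppose that $S(t,s)$ occurs with $s\ge t+T$, and let $a_j(s)=\e_k$. By \eqref{e:freq}, the $k$th entry of $f_j(s)$ is at least $1-(1-\rho)^T>1/2$, so $\kappa_j(s)=k$. If a message from $j$ reaches $i$ in round $s$, the new estimate $\phi=f^i_j(s)$ satisfies
\[
\|\phi-\e_k\|\le\|\phi-\e_k\|_1=2(1-\phi_k)\le2(1-\rho)^T<\xi ,
\]
and is accurate. Taking $s=t+T$ gives Condition~\ref{c:predict} with $\hat\epsilon=\nu$. If no message arrives, neither the estimate nor $a_j$ changes in round $s$, so an accurate estimate stays accurate. The two cases together give Condition~\ref{c:retain}. \qed

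\end{document}
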